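# Expressing the Spanning Tree Polytope with Integral Vertices Requires Size $2^{n^{1/2-o(1)}}$

Claude

*Autonomous unpublished manuscript*

The spanning tree polytope of the complete graph on $n$ nodes is the projection of a linear program with $O(n^3)$ constraints. We show that fractional vertices are unavoidable in such a program. For $s=\sqrt n/(\log n)^{O(1)}$ and large $n$, every linear program that expresses this polytope with at most $2^s$ inequalities has a vertex at which at least $s$ edge variables are bounded away from 0 and 1. Nothing is assumed about symmetry, the coefficients, or the auxiliary variables. The exponent $1/2$ uses a theorem from a recent preprint of Kothari and Lin. An older theorem of Kothari, Meka and Raghavendra gives the same conclusion with $s=n^{\Omega(1)}$.

## 1. Introduction

A linear program (LP) with auxiliary variables can describe a combinatorial problem in two senses. In the weaker sense, studied by Yannakakis [Y], its feasible space projects onto the convex hull of the solutions; the LP then *expresses* that polytope. In the stronger sense, every vertex of the feasible space also projects to a solution. We call such an LP *ideal*.

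The classical sources of small LP's give ideal ones. These include network flows, the assignment problem, totally unimodular systems and dynamic programming [MRC]. In an ideal LP one may put costs on the auxiliary variables, or turn inequalities into equations, and a basic optimal solution is still a solution of the original problem.

For the traveling salesman and matching polytopes, even the weaker sense requires exponential size [FMPTW, Ro]. The spanning tree polytope is the standard example on the other side, and the one used in [Y] to illustrate the factorization theorem. Edmonds' description [E] is ideal but has about $2^n$ inequalities. Martin's LP [M] has $O(n^3)$, and a near-cubic lower bound has recently been announced [NC]. For planar graphs there is an ideal LP of linear size [W]. We ask whether the complete graph has a small ideal LP.

Earlier work treats LP's of minimum size or of a special form. Pashkovich and Weltge [PW] call a vertex *hidden* if it does not project to a vertex. They give polytopes all of whose minimum size extensions have hidden vertices. In contrast, every 0–1 polytope of dimension at most four has a minimum size extension that is a 0–1 polytope [OVW]. Fiorini and Pashkovich [FP] prove lower bounds for uncapacitated flow formulations. For spanning trees, Kaibel and Walter [KW] show that an extension that is a simple polytope needs $2^{n-o(n)}$ facets. Jukna and Seiwert [JS] show that pure dynamic programming needs $2^{\Omega(\sqrt n)}$ operations.

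We prove that every ideal LP for the spanning tree polytope has $2^{n^{1/2-o(1)}}$ inequalities. The bound survives if the edge variables at a vertex only have to be within a small constant of 0 or 1, and if $n^{1/2-o(1)}$ of them are exempt even from this.

The slack matrix of the polytope has small positive rank, so the usual method does not apply to it. We show instead that any small LP carries information beyond the edges of the tree: certain affine functions of its variables detect paths with three edges. If the vertices are nearly integral, these functions satisfy new inequalities. The slacks of the new inequalities give a small nonnegative factorization of a matrix that has none. For this last point we quote a rank bound of Kothari and Lin [KL], which is at present a preprint. The bound of [KMR] can replace it, at the price of a smaller positive exponent.

Section 2 gives definitions and the results that we quote. Section 3 proves the lower bound. Section 4 applies it to integral polytopes, monotone projections of the permanent and related problems, and Section 5 lists open problems.

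## 2. Preliminaries

Logarithms are to base 2, and expectations are uniform unless stated otherwise. Let $V$ be the node set of $K_n$, and let $P_n$ be the convex hull of the characteristic vectors of its spanning trees. For a nonempty $U\subseteq V$ put
$$S(x,U)=|U|-1-\sum_{\{u,v\}\subseteq U}x_{uv}.$$
On $P_n$ we have $0\le S(x,U)\le n$. If $x$ is a tree, $S(x,U)$ is one less than the number of components that it induces on $U$.

An LP consists of equations and inequalities, with real coefficients, in the variables $x$ and new variables $y$. We write $Q$ for its feasible space and $q=(x,y)$ for a point of $Q$. We count only the inequalities. If $Q$ contains a line, a *vertex* means any point of a minimal nonempty face. Thus an affine function that is bounded below on a nonempty face of $Q$ attains its minimum over that face at a vertex of $Q$. An LP for a 0–1 polytope is ideal if $x$ is integral at every vertex; $y$ may be fractional.

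The *positive rank* of a nonnegative matrix is the least number of nonnegative rank one matrices that sum to it. As in [Y], it enters through Farkas' lemma.

**Fact 1.** *Let $Q\neq\emptyset$ be defined by equations and by $r-1$ inequalities with slacks $a_1(q),\dots,a_{r-1}(q)$, and let $a_r\equiv1$. Every affine function that is nonnegative on $Q$ agrees on $Q$ with a nonnegative combination of $a_1,\dots,a_r$.*

A *pseudodensity of degree $d$* is a function $\mathcal D:\{0,1\}^\nu\to\mathbb R$ with $\mathbb E\,\mathcal D=1$ and $\mathbb E\,\mathcal Du^2\ge0$ for all polynomials $u$ of degree at most $d/2$. We use three standard properties.

- Its marginal on at most $d/2$ variables is a probability distribution.
- The product of two pseudodensities of degree $d$ on disjoint variables is a pseudodensity of degree $d$.
- If $d$ is even, its Fourier coefficients of degree at most $d$ lie in $[-1,1]$. Discarding the other coefficients, we may assume $\|\mathcal D\|_\infty\le2^\nu$.

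A random 3-CNF formula has independent clauses, each on three distinct random variables with random signs.

**Fact 2** [Gri, Sc]. *Fix an integer $\beta\ge1$. With probability $1-o(1)$, a random 3-CNF formula with $N$ variables and $\beta N$ clauses has a pseudodensity of degree $\Omega(N)$ under which each clause is true with probability 1.*

For a function $f$ on $\{0,1\}^\nu$, let $f_\rho(z)$ be the expected value of $f$ when each bit of $z$ is independently kept with probability $\rho$ and otherwise replaced by a random bit.

**Fact 3** [KL, Theorem 1.10]. *There is a constant $C_0$ with the following property. Let $f:\{0,1\}^\nu\to[0,1]$, $0<\rho<1$ and $0<\varepsilon_0\le1$. Let $\mathcal D$ be a pseudodensity of degree $d\le\nu$ with $\mathbb E\,\mathcal Df_\rho<-\varepsilon_0$. For $\nu'\ge2\nu$, consider the matrix with entries $f(\xi_I)$, where $I$ is a $\nu$-subset of $\{1,\dots,\nu'\}$, read in increasing order, and $\xi\in\{0,1\}^{\nu'}$. For every integer $2\le k\le\lceil d/4\rceil$, its positive rank is at least*
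$$\left(\frac{\nu'd\log(1/\rho)}{C_0\,\nu k\log^2k}\right)^{k/2}\frac{\varepsilon_0}{2\|\mathcal D\|_\infty}.$$

The bound is proved in [KL] for the positive semidefinite rank, which is at most the positive rank.

## 3. The Spanning Tree Polytope

**Theorem 1.** *There are absolute constants $\varepsilon>0$ and $c$ such that the following holds for all large $n$, with $s=\sqrt n/(\log n)^c$. Every LP that expresses $P_n$ with at most $2^s$ inequalities has a vertex at which at least $s$ of the variables $x_{uv}$ lie strictly between $\varepsilon$ and $1-\varepsilon$. In particular, an ideal LP for $P_n$ has more than $2^s$ inequalities.*

*Proof.* There are four steps.

1. From any LP for $P_n$, build affine functions that are large whenever a given path with three edges is present.
2. Show that, if the LP is small, many of these functions are nearly zero on a random relabelling of one particular tree.
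3. Construct a matrix of large positive rank from two random formulas.
4. Encode the formulas in that tree. If the vertices are nearly integral, this factors the matrix.

Only the last step uses an assumption on the vertices.

**Step 1.** Consider an LP that expresses $P_n$, with $a_1,\dots,a_r$ as in Fact 1. For each nonempty $U$ fix numbers $b_i(U)\ge0$ such that
$$S(x,U)=\sum_{i=1}^r a_i(q)\,b_i(U)\qquad\text{for all }q=(x,y)\in Q.\tag{1}$$
Each term of this sum is at most $n$.

A *cube* is a pair $C=(B,Z)$ of disjoint node sets with $B\ne\emptyset$. Its *members* are the sets $U$ with $B\subseteq U\subseteq B\cup Z$. Let $b_i(C)$ be the average of $b_i(U)$ over the members.

If $b_i(C)>0$, draw a member $U$ with probability proportional to $b_i(U)$. Let $\mathrm{In}_i(C)$ be the set of nodes of $Z$ that lie in $U$ with probability at least $3/4$. Let $\mathrm{Out}_i(C)$ be the set of nodes of $Z$ that lie in $U$ with probability at most $1/4$. If $b_i(C)=0$, both sets are empty.

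A *probe* $\pi$ consists of four distinct nodes $k,w,h,g$ and two disjoint sets $L_1,L_2$ of other nodes. Its cube $C$ has $B=\{k,w\}\cup L_1$ and $Z=\{h,g\}\cup L_2$. Its *detector* is the affine function
$$F_\pi(q)=\sum_{i:\ g\in\mathrm{In}_i(C),\ h\in\mathrm{Out}_i(C)}b_i(C)\,a_i(q).$$
On $Q$ the detector is nonnegative, and it is at most the average of $S(x,U)$ over the members of $C$.

**Claim 1.** *Let $\varepsilon\le1/80$ and $q=(x,y)\in Q$. Suppose that $x_{ku}=1$ for all $u\in L_1\cup L_2$, and that $x_{kw},x_{wh},x_{hg}\ge1-\varepsilon$. Then $F_\pi(q)\ge1/8$.*

*Proof.* Call a member *broken* if it contains $g$ but not $h$. A quarter of the members are broken. An unbroken member is spanned by a tree made of the edges named in the claim, so its slack is at most $3\varepsilon$. A broken member has slack
$$S(x,U)=S(x,U\cup\{h\})-1+\sum_{u\in U}x_{hu}\ge1-2\varepsilon.$$
Hence $\sum_i a_i(q)b_i(C)\ge(1-2\varepsilon)/4$.

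If an index $i$ is omitted from $F_\pi$, then at least a quarter of the sum $\sum_U b_i(U)$ comes from unbroken members. By (1), the omitted terms therefore total at most $4\cdot\frac34\cdot3\varepsilon=9\varepsilon$. Finally, $(1-2\varepsilon)/4-9\varepsilon\ge1/8$. ∎

**Step 2.** We begin with an exchange inequality. It is a form of Razborov's disjointness lemma [Ra], and the proof uses the cut-and-paste idea of [BJKS]. Below, $\sigma$ ranges over the permutations of $V$.

**Claim 2.** *For $j=1,\dots,J$ let $\alpha_j,\beta_j$ be involutions of $V$ with $\alpha_j\beta_j\alpha_j=\beta_j\alpha_j\beta_j=:\gamma_j$. Suppose that involutions with different indices commute. Let $\varphi,\chi$ be nonnegative functions with $\varphi(\sigma\alpha_j)=\varphi(\sigma)$ and $\chi(\sigma\beta_j)=\chi(\sigma)$ for all $\sigma,j$. If $\psi=\varphi\chi\le n$, then*
$$\mathbb E_j\,\mathbb E_\sigma\,\varphi(\sigma)\chi(\sigma\gamma_j)\ \ge\ \tfrac12\,\mathbb E\psi-3ne^{-J/72}.$$

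*Proof.* Choose $\omega_l\in\{\alpha_l,\beta_l\}$ independently at random for $l=1,\dots,J$. Given $\omega$ and $j$, let $\Gamma$ be the abelian group generated by the $\omega_l$ with $l\ne j$. Let $\varphi',\chi',\psi'$ be the averages of $\varphi,\chi,\psi$ over the cosets $\sigma\Gamma$. They do not depend on $\omega_j$.

Each generator of $\Gamma$ leaves one of $\varphi,\chi$ unchanged and commutes with $\gamma_j$. The averages of the products therefore factor:
$$\psi'=\varphi'\chi',\qquad \mathbb E_\sigma\,\varphi(\sigma)\chi(\sigma\gamma_j)=\mathbb E_\sigma\,\varphi'(\sigma)\chi'(\sigma\gamma_j).$$

Put $\mathrm{dist}(\theta)=\mathbb E_\sigma|\psi'(\sigma)-\psi'(\sigma\theta)|$. Pair $\sigma$ with $\sigma\gamma_j$ and compare the arithmetic mean with the geometric mean. This gives
$$\mathbb E_\sigma\,\varphi'(\sigma)\chi'(\sigma\gamma_j)\ \ge\ \mathbb E_\sigma\sqrt{\psi'(\sigma)\psi'(\sigma\gamma_j)}\ \ge\ \mathbb E\psi-\tfrac12\mathrm{dist}(\gamma_j).$$
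The triangle inequality, applied to both expressions for $\gamma_j$, gives
$$\mathrm{dist}(\gamma_j)\le\tfrac32\big(\mathrm{dist}(\alpha_j)+\mathrm{dist}(\beta_j)\big)=3\,\mathbb E_{\omega_j}\mathrm{dist}(\omega_j).$$

It remains to bound the average of $\mathrm{dist}(\omega_j)$. Fix $\omega$ and $\sigma$, and write $\omega^u=\prod_l\omega_l^{u_l}$ for $u\in\{0,1\}^J$. For each $j$,
$$\psi'(\sigma)-\psi'(\sigma\omega_j)=2\,\mathbb E_u(-1)^{u_j}\psi(\sigma\omega^u).$$
For suitable signs $e_j$, the average over $j$ of the absolute values equals
$$2\,\mathbb E_u\Big[\psi(\sigma\omega^u)\cdot\frac1J\sum_je_j(-1)^{u_j}\Big].$$
The second factor is at most 1. By Hoeffding's inequality it exceeds $1/6$ with probability at most $e^{-J/72}$. Hence $\mathbb E_j\,\mathrm{dist}(\omega_j)\le\frac13\mathbb E\psi+2ne^{-J/72}$. Averaging over $\omega$ and combining the three bounds proves the claim. ∎

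Let $D,\Delta$ be positive integers with $9D^2\Delta^2\le n$. We define a rooted spanning tree $T_0$ of depth four. The root carries $D$ *short branches* and $D$ *long branches*.

- A short branch has a top node with $D$ children, which are leaves. Let $G$ be the set of these top nodes.
- A long branch has a top node with $\Delta$ children. Each of these has $\Delta$ children, and each of those has $3D$ children, which are leaves. Let $W$ and $K$ be the sets of nodes of the long branches at depths two and three.

The children of each $k\in K$ are divided into sets $L_1(k),L_2(k),L_3(k)$ of size $D$. Let $H$ consist of the tops of the long branches and the leaves of the short branches. Any remaining nodes of $V$ are leaves attached to the root.

For $k\in K$, $w\in W$, $h\in H$ and $g\in G$, let $[k,w,h,g]$ be the probe with sets $L_1(k),L_2(k)$. Call it *clean* if

(A) $h$ is a child of $g$, or

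(B) $h$ is the top of a long branch that does not contain $k$.

For every spanning tree $T$ fix a point $q(T)\in Q$ that projects to $T$, and write $a_i(T)$ for $a_i(q(T))$.

**Claim 3.** *For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, if $\log(rn)\log n\le c_\delta D$, then every clean probe $\pi$ satisfies $\mathbb E_\sigma F_{\sigma\pi}(q(\sigma T_0))\le\delta$.*

*Proof.* We put replicas of the special nodes into the cube, so that the number of pairs playing the role of $(g,h)$ grows faster than the available slack. This way of counting comes from Rothvoss' proof for matchings [Ro].

Let $\pi=[k,w,h,g]$ have cube $C=(B,Z)$. Set
$$\kappa=\lceil24/\delta\rceil,\qquad\lambda=\lceil12\log(rn)\rceil,\qquad J=\lfloor D/(4\kappa)\rfloor.$$
If $c_\delta$ is small enough, then
$$4\kappa\lambda\le D,\qquad(3n)^\lambda\cdot3rn\,e^{-J/72}\le1/n,\qquad5/n\le\delta/2.\tag{2}$$

For any cube $C'$ and node sets $X,Y$ define
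$$\mu_{C'}(X,Y)=\mathbb E_\sigma\sum_ia_i(\sigma T_0)\,b_i(\sigma C')\,\mathbf 1\big[\mathrm{In}_i(\sigma C')=\sigma X,\ \mathrm{Out}_i(\sigma C')=\sigma Y\big].$$
By (1), the total mass of $\mu_{C'}$ is the average slack of $T_0$ over the members of $C'$. For every automorphism $\theta$ of $T_0$,
$$\mu_{\theta C'}(\theta X,\theta Y)=\mu_{C'}(X,Y).\tag{3}$$
Say that $(X,Y)$ has *type* $(g',h')$ if deleting the children of $k$ from $X$ and $Y$ leaves $\{g'\}$ and $\{h'\}$, respectively. The expectation in the claim, which we call $F$, is the $\mu_C$-mass of type $(g,h)$.

*Large pairs.* Suppose that $\mathrm{In}_i(\sigma C)$ and $\mathrm{Out}_i(\sigma C)$ together have more than $\lambda$ nodes. In the distribution that defines these sets, the membership bit of each such node has entropy less than $5/6$. The whole distribution then has entropy at most $|Z|-\lambda/6$, so some member $U$ has $b_i(U)\ge2^{\lambda/6}b_i(\sigma C)$. It follows that $a_i(\sigma T_0)b_i(\sigma C)\le n/(rn)^2$. Thus the pairs with $|X|+|Y|>\lambda$ have total mass at most $1/n$.

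*Replicas.* Choose disjoint ordered tuples $R_1,\dots,R_J$ of nodes outside $B\cup Z$ as follows.

- In case (A), each $R_j$ lists $\kappa-1$ children of $g$.
- In case (B), each $R_j$ lists the tops of $\kappa-1$ short branches and of $\kappa-1$ long branches. If $w$ is a child of $h$, it also lists one child of each of these long tops. All the branches used are distinct and avoid $B\cup Z$.

Fix a tuple $O_1$ of distinct children of $k$, of the same length as $R_1$. An entry of $O_1$ is taken from $L_1(k)$ if the corresponding entry of $R_1$ is in $W$, and from $L_2(k)$ otherwise. Let $C^*$ be the cube obtained from $C$ by replacing $O_1$ with $R_1$, entry by entry.

Call a pair $(X,Y)$ of subsets of $Z$ *good* if it has type $(g,h)$, has $|X|+|Y|\le\lambda$, and avoids $O_1$. By (3), $\mu_C$ is invariant under permutations of $L_2(k)$. A random subset of $L_2(k)$ of size at most $\lambda$ meets $O_1$ with probability at most $2\kappa\lambda/D\le1/2$. So the good pairs have $\mu_C$-mass at least $(F-1/n)/2$.

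*Transfer to $C^*$.* Fix a good pair $(X,Y)$. Choose tuples $O_2,\dots,O_J$ of the same form as $O_1$, disjoint from each other and from $O_1$, $X$ and $Y$. Choose also disjoint tuples $I_1,\dots,I_J$ of the same length in $L_3(k)$. There is room, since $4\kappa J\le D$ and $\lambda\le D/2$.

Let $\alpha_j$ exchange $I_j$ with $O_j$, and let $\beta_j$ exchange $R_j$ with $I_j$, entry by entry. Then $\gamma_j$ exchanges $R_j$ with $O_j$ and fixes $X$ and $Y$. For each $i$, apply Claim 2 to
$$\varphi(\sigma)=a_i(\sigma T_0),\qquad\chi(\sigma)=b_i(\sigma C)\,\mathbf 1\big[\mathrm{In}_i(\sigma C)=\sigma X,\ \mathrm{Out}_i(\sigma C)=\sigma Y\big].$$
The hypotheses hold because $\alpha_j$ is an automorphism of $T_0$ and $\beta_j$ fixes $B\cup Z$ pointwise. Summing over $i$ gives
$$\mathbb E_j\,\mu_{\gamma_jC}(X,Y)\ge\tfrac12\mu_C(X,Y)-3rn\,e^{-J/72}.$$

We have $\gamma_1C=C^*$. For $j>1$ there is an automorphism of $T_0$ that exchanges $R_1$ with $R_j$, exchanges $O_1$ with $O_j$, and fixes the rest of $B\cup Z$. It maps $\gamma_jC$ to $C^*$ and fixes $X$ and $Y$. By (3), the left side above is therefore $\mu_{C^*}(X,Y)$.

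Let $\mu^*$ be the $\mu_{C^*}$-mass of type $(g,h)$. There are at most $(3n)^\lambda$ good pairs. Summing over them and using (2), we get
$$\mu^*\ge(F-1/n)/4-1/n,\qquad\text{that is,}\qquad F\le4\mu^*+5/n.$$

*Counting.* In case (B), automorphisms of $T_0$ that preserve $C^*$ can send $g$ to any of its replicas and, independently, $h$ to any of its replicas. Here we use that the branch of $h$ does not contain $k$. So $\kappa^2$ different types each have mass $\mu^*$. A member of $C^*$ consists of $k$, some children of $k$, and at most $3\kappa$ other nodes. Its slack is at most $3\kappa$, and hence $\mu^*\le3/\kappa$.

In case (A), there are $\kappa$ types $(g,h')$ of mass $\mu^*$, and all of them have $g\in X$. A member of $C^*$ that contains $g$ induces at most three components, so its slack is at most 2. By the definition of $\mathrm{In}_i$ and by (1), the pairs with $g\in X$ have total mass at most $\frac43\cdot\frac12\cdot2$. Again $\mu^*\le3/\kappa$.

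In both cases $F\le12/\kappa+5/n\le\delta$. ∎

**Step 3.** Claim 1 applies when all three edges of a path are present. In a clean probe, no two consecutive edges of the path are present. To bridge this gap we use two formulas, one for each pair of consecutive edges. We regard a clause as a set of literals.

**Claim 4.** *There are constants $0<\eta\le\zeta<1$ such that for all large $N$ there are integers $N\le M\le M'=O(N)$ and two 3-CNF formulas $\Phi,\Psi$ on disjoint variables, as follows. The formula $\Psi$ has $M$ variables and $M'$ clauses. The formula $\Phi$ has $N$ variables, and two clauses $\Phi_{t,0},\Phi_{t,1}$ for each variable $t$ of $\Psi$. Moreover:*

(a) *Every set of at least $N/2$ literals on the variables of $\Phi$ contains $\Phi_{t,0}\cup\Phi_{t,1}$ for at least $2\zeta M$ variables $t$.*

(b) *Every assignment of values to at least $\zeta M$ variables of $\Psi$ falsifies at least $2\eta M'$ clauses of $\Psi$.*

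(c) *No variable occurs in more than $\log^2N$ clauses. For each clause of $\Psi$, the six clauses of $\Phi$ that belong to its three variables are pairwise disjoint.*

(d) *On all $\nu=N+M$ variables there is a pseudodensity $\mathcal D$ of even degree $d=\Omega(N)$, with $d\le\nu$ and $\|\mathcal D\|_\infty\le2^\nu$, under which each clause of both formulas is true with probability 1.*

*Proof.* Take independent random formulas, with $M=\beta_1N$ and with $\beta_2M$ clauses in $\Psi$, for large constant integers $\beta_1,\beta_2$.

A fixed set as in (a) contains a given pair of clauses with probability at least $5^{-6}$. There are at most $4^N$ such sets. If $\beta_1$ is large, Chernoff's bound gives (a) with $2\zeta=5^{-6}/2$, with probability $1-o(1)$.

A fixed assignment as in (b) falsifies a given clause with probability at least $(\zeta/3)^3$. There are at most $3^M$ such assignments. If $\beta_2$ is large, then with probability $1-o(1)$ each of them falsifies at least a fraction $(\zeta/3)^3/2$ of the clauses.

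The bound on occurrences also holds with probability $1-o(1)$. A clause of $\Psi$ violates the disjointness condition with probability $O(1/N)$. So with probability $1-o(1)$ at most $\sqrt N$ clauses violate it, and we delete them. Then (b) holds with $2\eta=(\zeta/3)^3/3$. For (d), multiply the two pseudodensities given by Fact 2 and truncate as in Section 2. ∎

For an assignment $z\in\{0,1\}^\nu$, let $v_1(z)$ be the fraction of variables $t$ of $\Psi$ for which $\Phi_{t,z_t}$ is false. Let $v_2(z)$ be the fraction of clauses of $\Psi$ that are false. Put
$$A=8/\eta,\qquad f(z)=A\big(v_1(z)+v_2(z)\big)-\tfrac1{12}.$$
Applying (a) to the false literals gives $v_1\ge2\zeta$. Hence $0<f\le2A$.

Let $m=\lceil\log^3N\rceil$. A *pointer* is a vector $p\in\{1,\dots,m\}^\nu$, and a *table* is a $\nu\times m$ array $\xi$ of bits. Together they select the assignment $\xi(p)=(\xi_{1,p_1},\dots,\xi_{\nu,p_\nu})$. Let $\mathcal M$ be the matrix with entries $\mathcal M[p,\xi]=f(\xi(p))$.

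**Claim 5.** *For large $N$, the positive rank of $\mathcal M$ is at least $4^N$.*

*Proof.* Let $\rho=1-1/(216A)$. The noise changes some bit of a given clause with probability at most $3(1-\rho)$. The marginals of $\mathcal D$ on a bounded number of variables are distributions, so (d) gives
$$\mathbb E\,\mathcal Df_\rho\le9A(1-\rho)-\tfrac1{12}=-\tfrac1{24}.$$
Apply Fact 3 to $f/(2A)$, with $\varepsilon_0=1/(50A)$, $\nu'=m\nu$ and $k=\lceil d/4\rceil$. The matrix in Fact 3 then has positive rank at least
$$\big(\Omega(\log N)\big)^{d/8}\cdot\Omega(2^{-\nu})\ \ge\ 4^\nu4^N.$$

Cut $\{1,\dots,m\nu\}$ into $\nu$ intervals of length $m$. Classify the rows $I$ of that matrix by the nondecreasing sequence of intervals that contain the elements of $I$. There are at most $4^\nu$ classes. Within one class, a row determines a pointer, and a column determines a table whose rows are the bits in those intervals. So each class has positive rank at most that of $\mathcal M$, and the claim follows. ∎

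**Step 4.** Choose
$$N=\lfloor\sqrt n/(\log n)^{133}\rfloor,\quad\Delta=m^{22},\quad D=N\Delta,\quad\varepsilon=\min(\eta/2,\,1/80),\quad c=134.$$
For large $n$ we have $9D^2\Delta^2=9N^2m^{88}\le n$, so $T_0$ exists. Also $s\le\varepsilon N$.

Call an edge *heavy* if its value is at least $1-\varepsilon$, and *undecided* if its value is strictly between $\varepsilon$ and $1-\varepsilon$. Suppose that the LP contradicts the theorem. Then $r\le2^N$, and every vertex has at most $\varepsilon N$ undecided edges. Since $\log(rn)\log n=O(N\log N)=o(D)$, Claim 3 applies with $\delta=1/(216A)$.

*The encoding.* The *items* are the $2N$ literals on the variables of $\Phi$, the variables of $\Psi$, and the clauses of $\Psi$. Each item has a set of *options*, which are items, and a *scope*, which is a set of variables.

- A literal has no options. Its scope is its variable.
- The options of a variable $t$ are the literals in $\Phi_{t,0}\cup\Phi_{t,1}$. Its scope consists of $t$ and the scopes of its options.
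- The options of a clause are its three variables. Its scope is the union of their scopes.

A scope has at most 21 variables. For an item $v$ and a pointer $p$, the *copy* $v^p$ is the pair consisting of $v$ and the restriction of $p$ to the scope of $v$. If $u$ is an option of $v$, then $v^p$ determines $u^p$, and we call $u^p$ an option of $v^p$.

There are $O(Nm^{21})\le D$ copies in all. By (c), each copy is an option of at most $m^{21}\log^2N\le\Delta$ copies. Identify the copies of literals, variables and clauses with distinct nodes of $H$, $W$ and $K$, respectively. Fix a node $g\in G$.

Under an assignment $z$, a variable $t$ *chooses* the first true literal of $\Phi_{t,z_t}$, if there is one. A clause of $\Psi$ chooses the variable of its first true literal, if there is one. A table $\xi$ now defines a forest on the copies: $u^p$ is the parent of $v^p$ if $v$ chooses $u$ under $\xi(p)$. This is well defined, because the choice of $v$ depends only on the values in its scope. Likewise each copy of a literal is true or false, and the false ones are isolated in the forest.

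Embed this forest in $T_0$, mapping each of the sets $H,W,K$ into itself. Send the false copies of literals to children of $g$. Give each other component its own long branch, with a true copy of a literal at the top if the component has one. The bounds on $D$ and $\Delta$ leave enough room.

Extend the inverse of this embedding to a permutation $\tau$ of $V$ that preserves $H$, $W$ and $K$, maps each $L_a(k)$ onto $L_a(\tau k)$, and fixes all other nodes. Put $T(\xi)=\tau T_0$. In this tree the edges between copies are exactly those of the forest, and a copy of a literal is adjacent to $g$ exactly when it is false.

*The probes.* For a pointer $p$, let $\Pi(p)$ be the set of probes $[j^p,t^p,\ell^p,g]$ of the following form. Here $j$ is a clause of $\Psi$, $t$ is one of its variables, and $\ell\in\Phi_{t,b}$, where $b$ is the value of $t$ that makes its literal in $j$ false. Thus $|\Pi(p)|=9M'$. The union $\Pi$ of these sets has at most $n^3$ probes.

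**Claim 6.** *There are permutations $\sigma_1,\dots,\sigma_n$ such that for every table $\xi$ and every $\pi\in\Pi$,*
$$\bar F_\pi(\xi):=\frac1n\sum_{l=1}^nF_{\sigma_l\pi}\big(q(\sigma_lT(\xi))\big)\le2\delta.$$

*Proof.* Let $\pi=[j^p,t^p,\ell^p,g]$, with $b$ as above. Suppose that $\ell^p$ is an ancestor of $j^p$ in $T(\xi)$. Then, under $z=\xi(p)$, the clause $j$ chooses a variable $t'$ that chooses $\ell$. So $\ell\in\Phi_{t',z_{t'}}$, and (c) forces $t'=t$ and $z_t=b$. But then the literal of $t$ in $j$ is false, and $j$ cannot choose $t$.

Hence, in $T(\xi)$, the node $\ell^p$ is either a child of $g$ or the top of a long branch that does not contain $j^p$. In other words, $\tau^{-1}\pi$ is clean. By Claim 3, $\mathbb E_\sigma F_{\sigma\pi}(q(\sigma T(\xi)))\le\delta$.

This random variable lies in $[0,3]$, because a member of the cube induces at most four components. Choose the $\sigma_l$ independently at random. By Hoeffding's inequality, a given pair $(\xi,\pi)$ fails with probability at most $e^{-2n\delta^2/9}$. There are at most $2^{\nu m}n^3=2^{o(n)}$ pairs, so some choice works for all of them. ∎

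*The new inequalities.* Let $V_1$ consist of the root, $G$ and $H$, and let $V_2=V_1\cup W$. Let $P^*$ be the face of $P_n$ on which $S(x,V_1)=S(x,V_2)=0$ and all edges of $T_0$ from a node of $K$ to its children have value 1. Every tree $T(\xi)$ lies in $P^*$. Let $Q_\sigma$ be the face of $Q$ that lies over $\sigma P^*$.

Fix $p$ and $\sigma$. For $q=(x,y)\in Q_\sigma$ write $x^\sigma(u,v)=x_{\sigma u,\sigma v}$. For a variable or clause $v$ of $\Psi$, define its *deficiency*
$$\mathrm{def}(v)=1-\sum_{u\text{ an option of }v}x^\sigma(v^p,u^p).$$
We call the edges in this sum the *option edges* of $v$.

Deficiencies are nonnegative on $Q_\sigma$. Indeed, if $S(x,U)=0$ and $v\notin U$, then $S(x,U\cup\{v\})\ge0$ says that the edges from $v$ to $U$ have total value at most 1. We apply this with $U=\sigma V_1$ and $U=\sigma V_2$.

With $\ell$, $t$ and $j$ ranging over the three kinds of items, define
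$$\Lambda_{p,\sigma}(q)=\frac13-\frac1{2N}\sum_\ell x^\sigma(\ell^p,g)+A\left[\frac1M\sum_t\mathrm{def}(t)+\frac1{M'}\sum_j\mathrm{def}(j)+\frac1{M'}\sum_{\pi\in\Pi(p)}F_{\sigma\pi}(q)\right].$$

**Claim 7.** *$\Lambda_{p,\sigma}\ge0$ on $Q_\sigma$.*

*Proof.* All terms in the bracket are nonnegative, so this affine function is bounded below on $Q_\sigma$. It suffices to consider a vertex $q$, which has at most $\varepsilon N$ undecided edges. We may assume that $\sum_\ell x^\sigma(\ell^p,g)>2N/3$, since otherwise the claim is clear. It is then enough to show that the bracket is at least $\eta/8=1/A$.

The edges $(\ell^p,g)$ that are not heavy contribute at most $3\varepsilon N$ to the sum. So at least $N/2$ of these edges are heavy. Call a variable $t$ *trapped* if $(\ell^p,g)$ is heavy for every option $\ell$ of $t$. By (a), at least $2\zeta M$ variables are trapped.

A variable or clause with no heavy and no undecided option edge has deficiency at least $1-6\varepsilon\ge1/2$. If at least $\zeta M/2$ variables are of this kind, the bracket is at least $\zeta/4$ and we are done. At most $\varepsilon N\le\zeta M/2$ variables have an undecided option edge. We may therefore assume that at least $\zeta M$ trapped variables have a heavy option edge.

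Give each such variable $t$ a value $b$ for which its heavy option edge leads to a literal of $\Phi_{t,b}$. By (b), this partial assignment falsifies at least $2\eta M'$ clauses. At least $\eta M'$ of them have no undecided option edge.

Let $j$ be one of these clauses. If it has no heavy option edge, then $\mathrm{def}(j)\ge1/2$. Otherwise there is a path $j^p,t^p,\ell^p,g$ of heavy edges with $\ell\in\Phi_{t,b}$, where $b$ makes the literal of $t$ in $j$ false. The corresponding probe $\pi$ is in $\Pi(p)$, and $F_{\sigma\pi}(q)\ge1/8$ by Claim 1. Either way $j$ adds at least $1/(8M')$ to the bracket. Different clauses use different terms, so the bracket is at least $\eta/8$. ∎

*The factorization.* The face $Q_\sigma$ is obtained from the LP by adding equations. By Claim 7 and Fact 1, for each $\sigma$ the matrix with entries $\Lambda_{p,\sigma}(q(\sigma T(\xi)))$ has positive rank at most $r$.

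In $T(\xi)$, exactly $N$ of the $2N$ nodes $\ell^p$ are adjacent to $g$. The two average deficiencies are $v_1(\xi(p))$ and $v_2(\xi(p))$. Since $9A\cdot2\delta=1/12$, we obtain the identity
$$f(\xi(p))=\frac1n\sum_{l=1}^n\Lambda_{p,\sigma_l}\big(q(\sigma_lT(\xi))\big)+\frac A{M'}\sum_{\pi\in\Pi}\mathbf 1[\pi\in\Pi(p)]\,\big(2\delta-\bar F_\pi(\xi)\big).$$
By Claim 6, each term of the last sum is a nonnegative function of $p$ times a nonnegative function of $\xi$. So $\mathcal M$ has positive rank at most $nr+n^3<4^N$. This contradicts Claim 5 and proves Theorem 1. ∎

Fact 3 was used only in Claim 5, and Theorem 1.7 of [KMR] can take its place. For a nonnegative function $f$ on $\nu$ bits, let $\deg_+f$ be the least $k$ such that $f$ is a sum of nonnegative functions of $k$ variables each. That theorem says that if $\mathbb Ef=1$ and $b\ge C_1\log\nu$, then the composition of $f$ with a fixed inner product gadget on $b$ bits has positive rank at least
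$$2^{c_1b\,(\deg_+(f+1/\nu)-8\deg f)},$$
where $c_1,C_1>0$ are absolute constants.

Apply it to our $f$, scaled to have mean 1. Its degree is at most 4, and $\mathcal D$ shows that $\deg_+(f+1/\nu)>d/2$ for large $N$. Up to scaling, the composed matrix is a submatrix of $\mathcal M$ for $m=2^b=N^{O(1)}$. So Claim 5 holds for this larger $m$. Step 4 then goes through with $N=\lfloor n^{c'}\rfloor$ for a small constant $c'>0$, and gives Theorem 1 with $s=n^{\Omega(1)}$.

The proof used the points $q(T)$ only for trees isomorphic to $T_0$. It therefore gives a stronger statement.

**Corollary 1.** *For every large $n$ there is a tree $T_0$ on $n$ nodes, of depth four, such that Theorem 1 holds for every LP whose projection is contained in $P_n$ and contains all spanning trees isomorphic to $T_0$.*

## 4. Some Consequences

Throughout this section $n$ is large and $s$ is as in Theorem 1.

**Corollary 2.** *If an affine map takes a polytope $Q$ onto $P_n$ and takes the vertices of $Q$ to integer points, then $Q$ has more than $2^s$ facets.*

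*Proof.* A minimal description of $Q$, together with the equations of the map, is an ideal LP for $P_n$. ∎

This covers every integral polytope under a map with integer coefficients. Examples are 0–1 polytopes, flow polytopes with integer data, and bounded totally unimodular systems with integer right-hand sides.

The spanning tree polynomial $\sum_T\prod_{e\in T}X_e$ is a determinant of order $n-1$, by the matrix-tree theorem. Grochow [Gro] derived lower bounds for monotone projections of the permanent from lower bounds on LP's for Newton polytopes. Here the Newton polytope is $P_n$, which has a small LP. However, his construction yields an ideal one.

**Corollary 3.** *Suppose that the spanning tree polynomial of $K_n$ is the permanent of a $t\times t$ matrix whose entries are variables or nonnegative reals. Then $t>2^{s/2}$.*

*Proof.* Take the face of the assignment polytope on which the positions holding the constant 0 vanish. Let $x_e$ be the sum of the coordinates at the positions holding $X_e$. No terms of the permanent cancel. So every vertex of this face maps to a spanning tree, and every spanning tree is obtained. The face has at most $t^2$ facets. ∎

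**Corollary 4.** *An ideal LP needs more than $2^s$ inequalities to express the convex hull of any of the following families:*

1. *the forests of $K_n$;*
2. *the connected spanning subgraphs of $K_n$;*
3. *the arborescences with a given root in the complete digraph on $n$ nodes;*
4. *the spanning trees of any connected graph with a $K_n$ minor.*

*Proof.* Each of these polytopes has a face that is mapped onto $P_n$ by a linear map with integer coefficients. In the first two cases, require exactly $n-1$ edges. In the third, add the values of opposite arcs. In the fourth, partition the nodes into $n$ connected, pairwise adjacent parts. Fix a spanning tree in each part, keep one edge between each two parts, and set all other edges to 0. Adding the equations of the face and of the map to an ideal LP gives an ideal LP for $P_n$. ∎

Some graphs of maximum degree three on $O(n^2)$ nodes have a $K_n$ minor. Hence there are graphs of maximum degree three on $v$ nodes whose spanning tree polytopes need ideal LP's of size $2^{v^{1/4-o(1)}}$. For planar graphs linear size suffices [W].

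## 5. Open Problems

(1) The minimum size of an ideal LP for $P_n$ lies between $2^{n^{1/2-o(1)}}$ and $O(2^n)$. Is it $2^{\Omega(n)}$? Our proof uses about $\log r$ disjoint stars, each with about $\log r$ leaves, so this construction cannot go beyond $\sqrt n$.

(2) Does $P_n$ have an LP of polynomial size whose vertices are all half-integral? Claim 1 gives no information when the three edges have value $1/2$.

(3) Does every proper minor-closed class of graphs have ideal LP's of polynomial size for its spanning tree polytopes?
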